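# The critical width for the orthonormal basis of the Gaussian RKHS on random discrete sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinwart, Hush and Scovel proved that the Gaussian-weighted monomials are an orthonormal basis of the reproducing kernel Hilbert space (RKHS) of $\exp(-\sigma^2|x-y|^2)$ on every set $X\subset\mathbb R^d$ with an interior point. We find the exact threshold at which this theorem extends to random discrete sets, in every dimension. Let $X$ be a Poisson process with intensity $\omega_d(s^2|x|/\pi)^d$, where $\omega_d$ is the volume of the unit ball. Almost surely, the theorem holds on $X$ if and only if $\sigma<s$. For $\sigma\ge s$ the RKHS on $X$ contains all functions of sufficiently fast Gaussian decay, and the sharp exponent is $\sigma^2-\sqrt{\sigma^4-s^4}$. Both statements follow from deterministic criteria that compare the RKHS locally with band-limited functions.

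**Index Terms:** Gaussian RBF Kernels, Sets of Uniqueness, Poisson Processes, Nyquist Density

## 1 Introduction

Support vector machines and Gaussian process regression are governed by the RKHS of a kernel on the input space $X$. For the Gaussian RBF kernel of width $\sigma$, Steinwart, Hush and Scovel [1] described this space when $X\subset\mathbb R^d$ has an interior point. The weighted monomials then form an orthonormal basis (ONB), and the space extends isometrically to $\mathbb C^d$. Minh [2] obtained further bases under the same hypothesis. Some hypothesis is needed, since the theorem fails on the zero set of a polynomial. It is natural to ask how many scattered points can replace an open set.

The question is equivalent to the completeness of Gaussian translates in $L_2(\mathbb R^d)$, which Zalik [3] studied for $d=1$. Ascensi [4] considered sets $X\subset\mathbb R$ with densities $\Delta_\pm=\lim r^{-2}\#(X\cap\pm[0,r])$. In our normalization, he proved completeness for $\max\Delta_\pm>\sigma^2/\pi$ and incompleteness for $\max\Delta_\pm<\sigma^2/\pi$. Related thresholds for random subsets of the complex plane appear in [5] and [6]. These results use the zero distribution of entire functions of one variable. For $d\ge2$ zero sets are hypersurfaces, and counting points no longer decides uniqueness.

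We settle the question for Poisson processes in all dimensions. The critical intensity at $x$ turns out to be the Nyquist density, in the sense of Landau [7], of a ball of frequencies of radius $2\sigma^2|x|$. We also decide the critical case, and we determine which Gaussian decay guarantees membership in the RKHS once the basis theorem fails. For $d=1$ and $\sigma\ne s$, the dichotomy follows from [4] and the law of large numbers. To our knowledge the threshold is new for every $d\ge2$, and the critical case and the decay exponent are new for $d=1$ as well.

Section 2 fixes the notation and lists the known results we use. Section 3 states the theorems and their consequences. All proofs are in Section 4.

## 2 Preliminaries

For $z,z'\in\mathbb C^d$ we write $z\cdot z':=\sum_jz_jz_j'$, without conjugation, and $|z|$ for the Euclidean norm. Closed balls in $\mathbb R^d$ and $\mathbb C^d$ are denoted by $B(x,r)$ and $\mathbb B(x,r)$, respectively.

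Let $H_\sigma(X)$ be the real RKHS of $k_\sigma(x,y):=e^{-\sigma^2|x-y|^2}$ on $X\subset\mathbb R^d$. By [8] it consists of the restrictions of functions in $H_\sigma(\mathbb R^d)$ and carries the quotient norm. Let $H_{\sigma,\mathbb C^d}$ be the space of entire functions with

$$\|f\|_{\sigma,\mathbb C^d}^2:=\Big(\frac{2\sigma^2}{\pi}\Big)^d\int_{\mathbb C^d}|f(z)|^2e^{-4\sigma^2|\operatorname{Im}z|^2}dz<\infty ,$$

and put

$$e_\nu(z):=\sqrt{\frac{(2\sigma^2)^{|\nu|}}{\nu!}}\;z^\nu e^{-\sigma^2z\cdot z},\qquad \nu\in\mathbb N_0^d .$$

The result we extend is [1, Theorem 3.7].

**Theorem 2.1** *If $X$ has non-empty interior, then $(e_\nu|_X)$ is an ONB of $H_\sigma(X)$, and $f=\sum b_\nu e_\nu|_X\mapsto\hat f:=\sum b_\nu e_\nu$ is an isometry into $H_{\sigma,\mathbb C^d}$.*

By [1, Corollary 3.5], the map $f\mapsto\operatorname{Re}f|_{\mathbb R^d}$ is a contraction from $H_{\sigma,\mathbb C^d}$ to $H_\sigma(\mathbb R^d)$. The reproducing kernel found in [1, Theorem 3.4] gives

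$$\big|\hat f(z)e^{\sigma^2z\cdot z}\big|\le\|f\|\,e^{\sigma^2|z|^2},\qquad f\in H_\sigma(\mathbb R^d).\tag{1}$$

**Definition 2.2** A set $X\subset\mathbb R^d$ is a *$\sigma$-basis set* if the conclusions of Theorem 2.1 hold for $X$ and $\sigma$.

**Lemma 2.3** *The following are equivalent:*

*i) $X$ is a $\sigma$-basis set.*

*ii) No non-zero $f\in H_\sigma(\mathbb R^d)$ vanishes on $X$.*

*iii) The functions $e^{-2\sigma^2|x-\,\cdot\,|^2}$, $x\in X$, span a dense subspace of $L_2(\mathbb R^d)$.*

We regard a Poisson process with locally integrable intensity $\rho$ as a random set $X$. We use thinning and superposition, enlarging the probability space when necessary, and the Mecke formula (see [9])

$$\mathbb E\sum_{x\in X}h(x,X\setminus\{x\})=\int\mathbb E\,h(x,X)\,\rho(x)\,dx,\qquad h\ge0 .$$

We also use the Azuma–Hoeffding and bounded differences inequalities [10]. From complex analysis we need Cartan's estimate [11, Ch. I, Theorem 11] and Hörmander's theorem [12, Theorem 4.4.2].

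**Theorem 2.4** *Let $h$ be holomorphic and bounded by $M$ on $\{|\zeta|\le2eR\}$, with $h(0)=1$, and let $0<\vartheta<1$. Then $\log|h(\zeta)|\ge-(2+\log\frac{3e}{2\vartheta})\log M$ for $|\zeta|\le R$, outside discs whose radii sum to at most $4\vartheta R$.*

**Theorem 2.5** *Let $\psi$ be plurisubharmonic on $\mathbb C^d$, and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-2\psi}<\infty$. Then $\bar\partial u=\alpha$ has a solution with $\int|u|^2e^{-2\psi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-2\psi}$.*

## 3 Results

We begin with two deterministic properties. The first says that near a distant point $x$, the set $X$ determines functions of bandwidth $2s^2|x|$. The second says that a slightly larger bandwidth separates $x$ from its neighbours.

**Definition 3.1** Let $X\subset\mathbb R^d$ and $s>0$.

i) $X$ is *$s$-dense* if there are $D,R>0$ with the following property. For $x\in\mathbb R^d$ with $|x|\ge R$, no function $g$ that is holomorphic near $\mathbb B(x,D)$ and satisfies

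$$|g(x)|=1,\qquad |g(z)|\le e^{2s^2|x||\operatorname{Im}z|}\quad\text{on }\mathbb B(x,D)\tag{2}$$

vanishes on $X\cap B(x,D)$ with at most one exception.

ii) $X$ is *$s$-sparse* if $\sum_{x\in X}e^{-|x|}<\infty$ and the following holds for all but finitely many $x\in X$, where $r:=|x|$. There is an entire function $g_x$ that vanishes at all other points of $X\cap B(x,r^{9/10})$ and satisfies

$$g_x(x)=1,\qquad|g_x(z)|\le\exp\big(r^{5/3}+(2s^2r+r^{11/12})|\operatorname{Im}z|\big).\tag{3}$$

The exponents in ii) are chosen for convenience. For $\sigma\ge s$ we write

$$\gamma(\sigma,s):=\sigma^2-\sqrt{\sigma^4-s^4}.$$

The next two theorems turn these local properties into statements about the RKHS.

**Theorem 3.2** *Let $X$ be $s$-dense.*

*i) If $\sigma<s$, then $X$ is a $\sigma$-basis set.*

*ii) If $\sigma\ge s$ and $0<\gamma'<\gamma(\sigma,s)$, there is a constant $C$ such that every $f\in H_\sigma(\mathbb R^d)$ vanishing on $X$ with at most one exception satisfies $|f(x)|\le C\|f\|e^{-\gamma'|x|^2}$ on $\mathbb R^d$.*

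**Theorem 3.3** *Let $X$ be $s$-sparse and $\sigma\ge s$. There is a constant $C$ such that every $u:X\to\mathbb R$ for which the following sum is finite belongs to $H_\sigma(X)$, with*

$$\|u\|_{H_\sigma(X)}\le C\sum_{x\in X}|u(x)|\exp\big(\gamma(\sigma,s)|x|^2+C|x|^{39/20}\big).\tag{4}$$

*Moreover, the functions in $H_\sigma(\mathbb R^d)$ that vanish on $X$ form an infinite-dimensional space.*

For random sets the two criteria meet. Define

$$\rho_s(x):=\omega_d\Big(\frac{s^2|x|}{\pi}\Big)^d .$$

A Poisson process with this intensity has on average $\frac12\omega_d^2(s^2R^2/\pi)^d$ points in $B(0,R)$.

**Proposition 3.4** *A Poisson process with intensity $\rho_s$ is almost surely $s$-sparse and $s'$-dense for every $s'<s$.*

Combining these statements gives our main result.

**Theorem 3.5** *Let $d\ge1$ and $s>0$, and let $X$ be a Poisson process on $\mathbb R^d$ with intensity $\rho_s$. Almost surely the following hold for all $\sigma>0$ simultaneously.*

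*i) $X$ is a $\sigma$-basis set if and only if $\sigma<s$.*

*ii) If $\sigma\ge s$, the restriction $H_\sigma(\mathbb R^d)\to H_\sigma(X)$ has an infinite-dimensional kernel. Every indicator $\mathbf 1_{\{x\}}$, $x\in X$, lies in $H_\sigma(X)$, and*

$$\lim_{x\in X,\ |x|\to\infty}\frac{\log\|\mathbf 1_{\{x\}}\|_{H_\sigma(X)}}{|x|^2}=\sigma^2-\sqrt{\sigma^4-s^4}.\tag{5}$$

*iii) If $\sigma\ge s$, then $H_\sigma(X)$ contains all functions on $X$ that are $O(e^{-\gamma'|x|^2})$ when $\gamma'>\gamma(\sigma,s)$. It does not contain all of them when $\gamma'<\gamma(\sigma,s)$.*

Only one-sided bounds on the intensity are needed to decide the basis property.

**Corollary 3.6** *Let $X$ be a Poisson process with locally integrable intensity $\rho$. If $\liminf_{|x|\to\infty}\rho(x)/\rho_\sigma(x)>1$, then $X$ is almost surely a $\sigma$-basis set. If $\rho\le\rho_\sigma$ outside a bounded set, then almost surely it is not.*

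By Lemma 2.3, the same threshold decides the completeness of random Gaussian translates in $L_2(\mathbb R^d)$.

**Remark 3.7** The large-scale distribution of $X$ does not by itself imply Theorem 3.5. Moving each point by at most $\pi/2$ puts $X$ inside the zero set of $\sin(x_1)e^{-\sigma^2|x|^2}\in H_\sigma(\mathbb R^d)$.

Nor is $X$ uniformly spread at the local wavelength $1/|x|$. For a unit vector $e$ and any $A>0$, the balls $B(ne,A/n)$ are eventually disjoint, and each is empty with probability bounded below. Hence $\limsup|x|\operatorname{dist}(x,X)=\infty$ almost surely. Such holes prevent stable sampling of band-limited functions, as Bass and Gröchenig [13] observed. Definition 3.1 i) tolerates them.

**Remark 3.8** Theorem 3.2 also transfers deterministic uniqueness theorems for band-limited functions. Consider the Kuratowski limits of the sets $2s^2|x_n|(X-x_n)$ with $|x_n|\to\infty$. Suppose each of them, even after one point is deleted, is a set of uniqueness for the entire functions with $|g(z)|\le e^{|\operatorname{Im}z|}$. Rescaling (2) and applying Montel's theorem then shows that $X$ is $s$-dense, with $D=1$.

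**Remark 3.9** Several ingredients of the proofs are borrowed. Arguing at a point of maximal modulus goes back to Beurling [14]. Multipliers of the form $e^{-\eta w\log w}$ and logarithmic integrals are classical tools in uniqueness theorems of Carlson type [15]. Phragmén–Lindelöf bounds for Bargmann transforms in several variables also occur in [16]. Interpolation by $\bar\partial$-methods follows the pattern of [17], and the determinant argument in Lemma 4.3 is familiar from stochastic regression [18].

We close with the meaning of Theorem 3.5 for learning from noise-free data. The minimum norm interpolant of $f\in H_\sigma(\mathbb R^d)$ on $X\cap B(0,R)$ is the orthogonal projection of $f$ onto the span of the corresponding kernel functions. These interpolants therefore converge in norm to $f$ as $R\to\infty$, for every $f$, exactly when $\sigma<s$. In that case a Gaussian process with covariance $k_\sigma$ has zero conditional variance everywhere, given its values on $X$.

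For $\sigma\ge s$, the conditional standard deviation at $x\in X$ given the other values is $1/\|\mathbf 1_{\{x\}}\|_{H_\sigma(X)}$. So (5) is the exact exponential rate of the leave-one-out error. The rate remains finite at the threshold, where it equals $s^2$.

## 4 Proofs

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$ and on the fixed data of the statement being proved.

**Proof of Lemma 2.3:** The restriction $H_\sigma(\mathbb R^d)\to H_\sigma(X)$ is onto, and it is isometric on the orthogonal complement of its kernel. It therefore maps the ONB $(e_\nu|_{\mathbb R^d})$ to an ONB if and only if it is injective. In that case it is unitary, and Theorem 2.1 passes from $\mathbb R^d$ to $X$. Thus i) and ii) are equivalent.

By [1, Corollary 3.14], a multiple of the map $g\mapsto\big(x\mapsto\int e^{-2\sigma^2|x-y|^2}g(y)\,dy\big)$ is unitary from $L_2(\mathbb R^d)$ onto $H_\sigma(\mathbb R^d)$. Hence ii) and iii) are equivalent. ■

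**Proof of Theorem 3.2:** Let $\|f\|\le1$, and let $f$ vanish on $X$ with at most one exception. Suppose that $a<\sigma^2$ and $\theta_0\in(0,\pi/4]$ satisfy

$$t_0:=\frac{\sigma^2-a\cos2\theta_0}{\sin2\theta_0}<s^2 .$$

We show that there is an $R_1$, depending only on $X,s,\theta_0,t_0$, with

$$|f(x)|\le\exp\big((\sigma^2-a)(R_1^2-|x|^2)\big),\qquad x\in\mathbb R^d.\tag{6}$$

Choose $\eta>0$ with $t:=t_0+\pi\eta/(2\sin2\theta_0)<s^2$. For $T\ge1$ put

$$G(z):=\hat f(z)\exp\Big((\sigma^2-a)\,z\cdot z-\eta\,(z\cdot z)\log\big(1+z\cdot z/T\big)\Big).$$

On the cone $\Gamma:=\{p+iq:\ p,q\in\mathbb R^d,\ |q|\le|p|\tan\theta_0\}$ we have $\operatorname{Re}z\cdot z\ge0$, so $G$ is holomorphic near $\Gamma$. For $\operatorname{Re}w\ge0$ we have $\operatorname{Re}(w\log(1+w/T))\ge-\pi|w|/2$. Thus (1) gives

$$\log|G(z)|\le(\sigma^2+\pi\eta/2)|z|^2-a\operatorname{Re}z\cdot z,\qquad z\in\Gamma.\tag{7}$$

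When $|q|=|p|\tan\theta_0$, the right-hand side equals $2t|p||q|$. On $\mathbb R^d$ the function $G$ tends to zero at infinity. Put $M:=\max\{1,\max_{\mathbb R^d}|G|\}$. We claim that

$$|G(p+iq)|\le Me^{2t|p||q|}\qquad\text{on }\Gamma.\tag{8}$$

Write a non-real $z\in\Gamma$ as $x\cos\theta+iy\sin\theta$, with real vectors $x,y$ of length $|z|$ and $0<\theta\le\theta_0$. The vectors $u:=(x+y)/2$ and $v:=(x-y)/2$ are orthogonal. The curve $Z(\zeta):=e^\zeta u+e^{-\zeta}v$ satisfies $Z(i\theta)=z$ and

$$Z(\alpha+i\beta)=(e^\alpha u+e^{-\alpha}v)\cos\beta+i(e^\alpha u-e^{-\alpha}v)\sin\beta .$$

The two vectors in parentheses have the same length. So $Z$ maps the strip $0\le\beta\le\theta_0$ into $\Gamma$, its lower edge into $\mathbb R^d$, and its upper edge into $\{|q|=|p|\tan\theta_0\}$. On the strip,

$$2|\operatorname{Re}Z||\operatorname{Im}Z|=\operatorname{Im}\big(e^{2\zeta}|u|^2-e^{-2\zeta}|v|^2\big)$$

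is harmonic. Therefore $\log|G(Z)|-2t|\operatorname{Re}Z||\operatorname{Im}Z|$ is subharmonic. It is at most $\log M$ on both edges, and by (7) it is at most $Ce^{2|\alpha|}$ inside. Since $2<\pi/\theta_0$, the Phragmén–Lindelöf principle for a strip proves (8).

Take $D,R$ from Definition 3.1. Choose $R_1\ge R$ so that $|x|\ge R_1$ implies $\mathbb B(x,D)\subset\Gamma$ and $t(|x|+D)\le s^2|x|$. If $|G(x)|=M$ for such a real $x$, then $G/M$ satisfies (2) by (8), contrary to $s$-density. Hence either $M=1$ or $M$ is attained in $B(0,R_1)$. In both cases $M\le e^{(\sigma^2-a)R_1^2}$. Letting $T\to\infty$ yields (6).

If $\sigma<s$, take $\theta_0=\pi/4$. Then $t_0=\sigma^2$, so $R_1$ does not depend on $a$. Letting $a\to-\infty$ in (6) gives $f=0$ outside $B(0,R_1)$. By analyticity $f=0$, and Lemma 2.3 gives i).

For ii), take $a=\sigma^2-\gamma'$ and $\cos2\theta_0=a/\sigma^2$. Then $t_0=\sqrt{\sigma^4-a^2}<s^2$, and (6) is the assertion. ■

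The proof of Theorem 3.3 needs a plurisubharmonic weight. For $z=p+iq\ne0$ define $\theta\in[0,\pi/2]$ by $|p|=|z|\cos\theta$, and put

$$V(z):=|z|^2-(|p|-|q|)_+^2=\begin{cases}2|p||q|=|z|^2\sin2\theta,&\theta\le\pi/4,\\ |z|^2,&\theta\ge\pi/4.\end{cases}$$

To reach the critical case we lower $V$ while increasing its slope across $\mathbb R^d$. Let $m:=39/20$. Since $4m-m^2<4$, we can choose $\mu,\theta_1>0$ with

$$4m-m^2<\mu^2<4,\qquad\mu\pi/4+\theta_1<\pi/2 .$$

Let $\kappa:[0,\pi/2]\to(0,\infty)$ be smooth, equal to $\cos(\mu\theta+\theta_1)$ on $[0,\pi/4]$, and constant near $\pi/2$. Note that $\kappa'<0$ on $[0,\pi/4]$. Set

$$E(z):=-|z|^m\kappa(\theta),\qquad\varphi:=s^2(V+E),\qquad w(z):=|z|^{5/3}.$$

**Lemma 4.1** *There is a plurisubharmonic function $\psi$ on $\mathbb C^d$ with $|\psi-(\varphi-4w)|\le C\log(2+|z|)$.*

**Proof:** For a unit vector $\zeta\in\mathbb C^d$, let $\Delta_\zeta$ denote the Laplacian along the complex line with direction $\zeta$. Write $r=|z|$. We first show that

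$$\Delta_\zeta(V+E)\ge cr^{m-2}\qquad\text{for large }r\text{ and }\theta\notin\{0,\pi/4\}.\tag{9}$$

For $\theta>\pi/4$ the left-hand side is $4+O(r^{m-2})$. So let $0<\theta<\pi/4$, and regard $E$ and $\Phi:=V+E=2PQ+E$ as functions of $P=|p|$ and $Q=|q|$. Put

$$A:=p\cdot\zeta/P,\quad B:=q\cdot\zeta/Q,\quad a:=\sqrt{1-|A|^2},\quad b:=\sqrt{1-|B|^2}.$$

The chain rule gives

$$\Delta_\zeta\Phi=\Phi_{PP}+\Phi_{QQ}+\Big(\frac{\Phi_P}P-\Phi_{PP}\Big)a^2+\Big(\frac{\Phi_Q}Q-\Phi_{QQ}\Big)b^2+2\Phi_{PQ}\operatorname{Im}(\bar AB).$$

The components of $p/P$ and $q/Q$ orthogonal to $\bar\zeta$ have lengths $a$ and $b$. Since the Hermitian product of $p$ and $q$ is real, it follows that $|\operatorname{Im}(\bar AB)|\le ab$. Euler's identity for $E_P$ and $E_Q$ gives

$$\frac{\Phi_P}P-\Phi_{PP}=\Phi_{PQ}\tan\theta+(2-m)\frac{E_P}P,\qquad\frac{\Phi_Q}Q-\Phi_{QQ}=\Phi_{PQ}\cot\theta+(2-m)\frac{E_Q}Q .$$

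In polar coordinates we find $\Phi_{PP}+\Phi_{QQ}=(\mu^2-m^2)\kappa r^{m-2}$ and

$$\frac{E_P}P=-r^{m-2}(m\kappa-\kappa'\tan\theta),\qquad\frac{E_Q}Q=-r^{m-2}(m\kappa+\kappa'\cot\theta).\tag{10}$$

For large $r$ we have $\Phi_{PQ}=2+O(r^{m-2})\ge1$. With $U:=a\sqrt{\tan\theta}$ and $W:=b\sqrt{\cot\theta}$ we obtain

$$\Delta_\zeta\Phi\ge(W-U)^2+r^{m-2}\Big[\big(\mu^2-m^2-m(2-m)(a^2+b^2)\big)\kappa+(2-m)|\kappa'|(W^2-U^2)\Big].$$

Here $a^2+b^2\le2$, and $U\le1$ implies $W^2-U^2\ge-2|W-U|$. Completing the square gives

$$\Delta_\zeta\Phi\ge(\mu^2-4m+m^2)\kappa r^{m-2}-Cr^{2m-4},$$

which proves (9).

Off $\mathbb R^d$ the function $\varphi$ has a locally Lipschitz gradient, so (9) holds there in the sense of distributions. The second derivatives of $w$ are $o(r^{m-2})$. Hence $\varphi-4w$ is plurisubharmonic off $\mathbb R^d$ for large $r$.

Near a real point $x\ne0$ we have

$$\varphi(p+iq)=\varphi(p)+s^2\big(2|p|+|\kappa'(0)||p|^{m-1}\big)|q|+O(|q|^2).$$

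The mean of $|q|$ over the circle $\{x+\tau e^{i\alpha}\zeta\}$ is at least $\tau/2$, while the smooth terms change the mean by $O(\tau^2)$. So $\varphi-4w$ satisfies the sub-mean inequality on small circles centred at $x$ as well. It is therefore plurisubharmonic outside some ball.

Let $0\le\chi\le1$ be smooth, zero near that ball, and one outside a larger ball. Since $\varphi-4w$ is locally Lipschitz, $\Delta_\zeta(\chi(\varphi-4w))$ is bounded below, and it is non-negative outside a compact set. Thus $\psi:=\chi(\varphi-4w)+C\log(1+|z|^2)$ has the required properties for large $C$. ■

**Proof of Theorem 3.3:** Write $\|F\|_\varphi^2:=\int_{\mathbb C^d}|F|^2e^{-2\varphi}$. We first construct approximate Lagrange functions. Let $x\in X$ with $r=|x|$ large, and put $H:=r^{9/10}$, so that $r^{m-2}H^2=r^{7/4}$.

Let $l_x$ be the affine function tangent to $\varphi|_{\mathbb R^d}=-s^2\kappa(0)|\cdot|^m$ at $x$, extended holomorphically to $\mathbb C^d$. On $\mathbb B(x,2H)$ we have $\theta=o(1)$, so (10) gives $E_Q=(|\kappa'(0)|+o(1))r^{m-1}$. Since $|p|\ge r-2H$ and $H=o(r^{m-1})$, it follows that

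$$\varphi(p+iq)\ge l_x(p)-C_0r^{m-2}|p-x|^2+(2s^2r+cr^{m-1})|q|$$

on this ball. Define

$$G_x(z):=g_x(z)\exp\big(l_x(z)-(C_0+1)r^{m-2}(z-x)\cdot(z-x)\big).$$

Then $G_x(y)=e^{\varphi(x)}\delta_{xy}$ for $y\in X\cap B(x,H)$. Both $r^{11/12}$ and $r^{m-2}H$ are $o(r^{m-1})$, so (3) implies

$$|G_x(z)|e^{-\varphi(z)}\le\exp\big(w(x)-r^{m-2}|z-x|^2\big),\qquad z\in\mathbb B(x,2H).\tag{11}$$

Let $0\le\chi_x\le1$ be smooth, equal to one on $\mathbb B(x,H)$ and supported in $\mathbb B(x,2H)$, with $|\nabla\chi_x|\le C$. By Theorem 2.5, Lemma 4.1 and (11), there is a solution of $\bar\partial u_x=G_x\bar\partial\chi_x$ with

$$\int|u_x|^2e^{-2\varphi+7w}\le C\int|G_x\bar\partial\chi_x|^2e^{-2\varphi+9w}\le e^{-r^{7/4}}.\tag{12}$$

The function $F_x:=\chi_xG_x-u_x$ is entire, and $\|F_x\|_\varphi\le e^{2w(x)}$ for large $r$. We claim that, for large $r$,

$$\big|F_x(y)-e^{\varphi(x)}\delta_{xy}\big|\le e^{\varphi(y)-3w(y)},\qquad y\in X.\tag{13}$$

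Put $h:=F_x-G_x$ if $|y-x|\le H-1$, and $h:=F_x$ otherwise. The left-hand side of (13) is $|h(y)|$. On $\mathbb B(y,1)$ we have $h=-u_x$ in the first case and $|z-x|\ge H/2$ in the second. In both cases (11) and (12) give

$$\int_{\mathbb B(y,1)}|h|^2e^{-2\varphi+7w}\le e^{-r^{7/4}/4}.$$

The functions $\varphi$ and $w$ have bounded oscillation on $\mathbb B(y,(1+|y|)^{-1})$. The mean value inequality on this ball yields

$$|h(y)|^2e^{-2\varphi(y)+7w(y)}\le C(1+|y|)^{2d}e^{-r^{7/4}/4},$$

and (13) follows.

Next we pass to exact interpolation. Let $X':=\{x\in X:|x|\ge R_2\}$ with $R_2$ large, and let $\mathcal E$ be the Banach space of functions on $X'$ with norm $\|v\|_{\mathcal E}:=\sum|v(y)|e^{-\varphi(y)+2w(y)}$. The series

$$Tv:=\sum_{x\in X'}v(x)e^{-\varphi(x)}F_x$$

defines an entire function with $\|Tv\|_\varphi\le\|v\|_{\mathcal E}$. By (13),

$$\big\|(Tv)|_{X'}-v\big\|_{\mathcal E}\le\sum_{x\in X'}|v(x)|e^{-\varphi(x)}\sum_{y\in X}e^{-w(y)}\le\tfrac12\|v\|_{\mathcal E}$$

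if $R_2$ is large enough. A Neumann series now shows that every $v\in\mathcal E$ is the restriction of an entire function $F$ with $\|F\|_\varphi\le2\|v\|_{\mathcal E}$.

It remains to include the finite set $X\setminus X'$. Choose $C_1$ with $-\varphi(y)+2w(y)\le C_1|y|^m$ on $X'$, and let $v$ be a function on $X$ with $S:=\sum_X|v(y)|e^{C_1|y|^m}<\infty$. Choose a polynomial $\Pi_0$, depending linearly on $v|_{X\setminus X'}$, such that $F_0:=\Pi_0e^{-s^2z\cdot z/2}$ equals $v$ on $X\setminus X'$. The polynomial

$$\Pi(z):=\prod_{x\in X\setminus X'}(z-x)\cdot(z-x)$$

is bounded away from zero on $X'$. Hence $(v-F_0)/\Pi$ has norm at most $CS$ in $\mathcal E$. Interpolate it by an entire function $F_1$ as above. Then $F:=F_0+\Pi F_1$ equals $v$ on $X$. Since $V+\frac12\operatorname{Re}z\cdot z\ge\frac12|z|^2$ and $\varphi\le s^2V-c|z|^m$, we have

$$\int|F|^2e^{-2s^2V}\le CS^2 .$$

Finally, let $a:=\sqrt{\sigma^4-s^4}$ and $\gamma:=\sigma^2-a$. Then

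$$s^2V(z)+a\operatorname{Re}z\cdot z\le\sigma^2|z|^2 .$$

For $\theta\le\pi/4$ this is the inequality $s^2\sin2\theta+a\cos2\theta\le\sigma^2$. For $\theta\ge\pi/4$ it follows from $\operatorname{Re}z\cdot z\le0$. Consequently $f:=Fe^{-\gamma z\cdot z}$ satisfies

$$\|f\|_{\sigma,\mathbb C^d}^2=C\int|F|^2e^{2a\operatorname{Re}z\cdot z-2\sigma^2|z|^2}\le CS^2 .$$

Taking $v(x)=u(x)e^{\gamma|x|^2}$ and passing to the real part of $f$ proves (4).

Adding finitely many points to $X$ preserves sparseness. So a function in $H_\sigma(\mathbb R^d)$ can vanish on $X$ and take arbitrary values on any finite set disjoint from $X$. This proves the last assertion. ■

For Proposition 3.4 we need four lemmas on functions of bandwidth one. Their Nyquist density is $\lambda_0:=\omega_d(2\pi)^{-d}$. For an axis-parallel cube $Q\subset\mathbb R^d$ of side $\ell$, let $Q^*$ be the concentric closed cube of side $3\ell$. Let $\mathcal G(Q)$ be the class of functions that are holomorphic near $\{p+iq:p\in Q^*,|q|\le\ell\}$ and bounded by $e^{|q|}$ on this set.

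**Lemma 4.2** *Let $0<\eta<1/10$, let $\ell$ be large, and put $\varepsilon:=e^{-\eta^2\ell/10}$. There is a set $\Xi\subset\mathbb R^d$ of*

$$N=(1+o(1))\,\lambda_0(1+\eta)^d(1+6\eta)^d\ell^d$$

*points such that every $g\in\mathcal G(Q)$ differs on $Q$ by at most $\varepsilon$ from a sum $\sum_{\xi\in\Xi}c_\xi e^{i\xi\cdot y}$ with $\sum|c_\xi|^2\le1$.*

**Proof:** Let $Q_j$ be the cube of side $(1+2j\eta)\ell$ concentric with $Q$, and put

$$\chi(z):=(\pi\ell)^{-d/2}\int_{Q_1}e^{-(z-y)\cdot(z-y)/\ell}dy .$$

On $\mathbb R^d$ we have $0\le\chi\le1$, with $1-\chi\le Ce^{-\eta^2\ell}$ on $Q$ and $\chi\le Ce^{-\eta^2\ell}$ off $Q_2$. Also $|\chi(p+iq)|\le\chi(p)e^{|q|^2/\ell}$. Let $0\le\beta\le1$ be a rescaled fixed smooth cutoff, equal to one on $Q_2$ and supported in the interior of $Q_3$. Let $J(\xi):=\int\beta\chi g\,e^{-i\xi\cdot p}dp$. Cauchy's estimates bound the derivatives of $\beta\chi g$ independently of $\ell$ and $g$, so

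$$|J(\xi)|\le C\ell^d(1+|\xi|)^{-2d-2}.$$

For $|\xi|\ge1+\eta$ put $e:=-\xi/|\xi|$ and $\Psi(z):=\chi(z)g(z)\exp(-i\xi\cdot z)$. For $0\le t\le\eta\ell/2$ and $p\in Q_3$ we have $|\Psi(p+ite)|\le\chi(p)\exp(-\eta t/2)$. Let $I(t):=\int\beta(p)\Psi(p+ite)\,dp$. Integration by parts gives

$$|I'(t)|=\Big|\int\partial_e\beta(p)\,\Psi(p+ite)\,dp\Big|\le C\ell^{d-1}\exp(-\eta^2\ell).$$

Comparing $J(\xi)=I(0)$ with $I(\eta\ell/2)$ yields $|J(\xi)|\le C\ell^d\exp(-\eta^2\ell/4)$. The geometric mean of the two bounds is

$$|J(\xi)|\le C\ell^d\exp(-\eta^2\ell/8)(1+|\xi|)^{-d-1},\qquad|\xi|\ge1+\eta .$$

Expand $\beta\chi g$ in a Fourier series on $Q_3$, and let $\Xi$ be the set of frequencies of length at most $1+\eta$. The other terms contribute at most $C\ell^d\exp(-\eta^2\ell/8)$. Counting lattice points gives $N$, and Parseval's identity bounds the coefficients. ■

**Lemma 4.3** *For $\lambda>\lambda_0$ there are $c_0,c>0$ with the following property. Let $Q$ have sufficiently large side $\ell$, and let $Y$ be a Poisson process with intensity at least $\lambda$ on $Q$. Outside an event of probability at most $e^{-c\ell^d}$, every $g\in\mathcal G(Q)$ that vanishes on $Y\cap Q$ satisfies*

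$$\int_Q\log\frac1{|g|}\ge c_0\ell^{d+1}.$$

**Proof:** Choose $\lambda'<\lambda$ and $\eta,\delta\in(0,1/10)$ with

$$(1-2\delta)(1-\delta)\lambda'>\lambda_0(1+\eta)^d(1+6\eta)^d.\tag{14}$$

Take $\varepsilon,\Xi,N$ from Lemma 4.2, and put $n:=\lfloor\lambda'\ell^d\rfloor$. By thinning and the Poisson tail bound, there are independent uniform points $y_1,\dots,y_n$ of $Q$ that all belong to $Y$, except with probability at most $e^{-c\ell^d}$. Define

$$v(y):=(e^{i\xi\cdot y})_{\xi\in\Xi},\qquad A_j:=\varepsilon^2I+\sum_{k\le j}v(y_k)v(y_k)^*,\qquad u_j(y):=v(y)^*A_{j-1}^{-1}v(y).$$

We have $\det A_j=(1+u_j(y_j))\det A_{j-1}$ and $\operatorname{tr}A_n=N(\varepsilon^2+n)$. The inequality of arithmetic and geometric means gives

$$\prod_{j=1}^n\big(1+u_j(y_j)\big)\le(1+n/\varepsilon^2)^N.\tag{15}$$

Put $\Lambda:=\varepsilon^{2\delta-2}/(4n)$ and $E_j:=\{y\in Q:u_j(y)<\Lambda\}$. Call $j$ exceptional if $\operatorname{vol}E_j\le\delta\ell^d$ and $y_j\in E_j$. The set $E_j$ depends only on $y_1,\dots,y_{j-1}$. Given these points, $j$ is therefore exceptional with probability at most $\delta$. By the Azuma–Hoeffding inequality there are at most $2\delta n$ exceptional indices, except with probability at most $e^{-\delta^2n/2}$. Neither of the two excluded events depends on $g$.

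Outside these events, suppose that some $g$ violates the assertion with $c_0:=\delta^2\eta^2/10$. By Markov's inequality, $|g|\ge\varepsilon^\delta$ on $Q$ outside a set of volume at most $\delta\ell^d$. Write the approximant from Lemma 4.2 as $P(y)=b^*v(y)$ with $|b|\le1$. Since $|P(y_k)|\le\varepsilon$ for all $k$, we have $b^*A_{j-1}b\le n\varepsilon^2$. The Cauchy–Schwarz inequality then gives

$$|P(y)|^2\le n\varepsilon^2u_j(y).$$

Wherever $|g|\ge\varepsilon^\delta$ we have $|P|\ge\varepsilon^\delta/2$, and hence $u_j\ge\Lambda$. So $\operatorname{vol}E_j\le\delta\ell^d$ for every $j$, and at least $(1-2\delta)n$ indices satisfy $u_j(y_j)\ge\Lambda$. Now (15) implies

$$(1-2\delta)\,n\log\Lambda\le N\log(1+n/\varepsilon^2).$$

After division by $2\ell^d\log(1/\varepsilon)$, this contradicts (14) for large $\ell$. ■

**Lemma 4.4** *Let $R\ge1$, and let $g$ be holomorphic near $\mathbb B(0,2R)$, with $|g(0)|=1$ and $|g(z)|\le e^{|\operatorname{Im}z|}$ on this ball. Then, with $C_d$ depending only on $d$,*

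$$\int_{y\in\mathbb R^d,\ 1\le|y|\le R}\log\frac1{|g(y)|}\,\frac{dy}{|y|^{d+1}}\le C_d .$$

**Proof:** For a real unit vector $v$, the function $h(\zeta):=g(\zeta v)e^{i\zeta}$ is bounded by one on the upper half-disc of radius $2R$. Cauchy's estimate gives an absolute constant $b\in(0,1)$ with $|h(ib)|\ge1/2$. On the diameter of the half-disc, harmonic measure at $ib$ has density

$$\frac b\pi\Big(\frac1{t^2+b^2}-\frac{4R^2}{16R^4+b^2t^2}\Big),$$

which is at least $b/(4\pi t^2)$ for $1\le t\le R$. Since $\log|h|$ is subharmonic and non-positive, we obtain

$$\int_1^R\log\frac1{|g(tv)|}\,\frac{dt}{t^2}\le\frac{4\pi\log2}b .$$

Integrating over $v$ finishes the proof. ■

**Lemma 4.5** *Let $L$ be large, and let $Y$ be a Poisson process with intensity at most $(1-L^{-1/10})\lambda_0$ on $B(0,L)$. With probability at least $1-\exp(-L^{1/8})$, there is an entire function $g$ that vanishes on $Y\cap B(0,L)$ and satisfies*

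$$g(0)=1,\qquad|g(z)|\le\exp\big(CL^{5/6}+|\operatorname{Im}z|\big).$$

**Proof:** Put $\delta:=L^{-1/10}$. Embed $B(0,L)$ in the torus $\mathbb R^d/(3L\mathbb Z)^d$, with Haar probability measure $\mathfrak m$. The trigonometric polynomials on the torus with frequencies in the unit ball form a space of dimension $N=\lambda_0(3L)^d(1+O(1/L))$. Each of them satisfies

$$|P(z)|\le\sqrt N\,\|P\|_{L_2(\mathfrak m)}\,e^{|\operatorname{Im}z|}.\tag{16}$$

Let $n:=\lfloor(1-\delta/2)N\rfloor$. By superposition and the Poisson tail bound, $Y\cap B(0,L)$ is contained in a set of $n$ independent uniform points of the torus, except with probability at most $\exp(-c\delta^2L^d)$. Let $\mathcal W$ be the subspace vanishing at these $n$ points, and let

$$K(y):=\max\{|P(y)|^2:P\in\mathcal W,\ \|P\|_{L_2(\mathfrak m)}\le1\}$$

be the diagonal of its reproducing kernel. The random function $K$ is stationary, and $\int K\,d\mathfrak m=\dim\mathcal W\ge\delta N/2$. Hence $\mathbb EK(y)\ge\delta N/2$ for every $y$.

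Fix a cube $S$ of side $L^{2/3}$ and put $Z:=\int_SK\,d\mathfrak m$. Deleting one of the $n$ points increases $K$ by a non-negative function of integral at most one. Moving one point therefore changes $Z$ by at most one. The bounded differences inequality gives

$$\mathbb P\big(Z<\delta N\mathfrak m(S)/4\big)\le\exp\Big(-\frac{\delta^2N^2\mathfrak m(S)^2}{8n}\Big)\le\exp(-c\delta^2L^{d/3})\le\exp(-cL^{2/15}).$$

Outside this event some $y_0\in S$ has $K(y_0)\ge\delta N/4\ge1$. So there is a $P\in\mathcal W$ with $P(y_0)=1$ and $\|P\|_{L_2(\mathfrak m)}\le1$. For each real unit vector $v$, apply Theorem 2.4 to $\zeta\mapsto P(y_0+\zeta v)$, with $R=\sqrt d\,L^{2/3}$ and $\vartheta=\exp(-L^{1/6})$. By (16) we may take $\log M\le CL^{2/3}$. Polar coordinates about $y_0$ then show that

$$K(y)\ge|P(y)|^2\ge\exp(-CL^{5/6})$$

on $S$, outside a subset of relative measure at most $C\vartheta$. Stationarity and Fubini's theorem give

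$$\mathbb P\big(K(0)<\exp(-CL^{5/6})\big)\le C\exp(-L^{1/6})+\exp(-cL^{2/15}).$$

When $K(0)\ge\exp(-CL^{5/6})$, take $g\in\mathcal W$ with $g(0)=1$ and norm $K(0)^{-1/2}$, and apply (16). Since $2/15>1/8$, the excluded events have total probability at most $\exp(-L^{1/8})$ for large $L$. ■

**Proof of Proposition 3.4:** We begin with sparseness. The sum $\sum_Xe^{-|x|}$ has finite expectation. Fix $x\in\mathbb R^d$ with $r=|x|$ large, and put $b:=2s^2r+r^{11/12}$ and $L:=br^{9/10}$. On $B(0,L)$ the process $b(X-x)$ has intensity at most

$$\lambda_0\Big(\frac{2s^2(r+r^{9/10})}b\Big)^d\le\lambda_0(1-cr^{-1/12})\le\lambda_0(1-L^{-1/10}).$$

Let $g$ be the function from Lemma 4.5. Since $L^{5/6}=O(r^{19/12})=o(r^{5/3})$, the function $g_x(z):=g(b(z-x))$ satisfies (3), and it vanishes on $X\cap B(x,r^{9/10})$. The existence of such a function is a measurable condition, because by Montel's theorem it is closed in $x$ and the finitely many prescribed zeros. It fails with probability at most $\exp(-L^{1/8})$, which is integrable against $\rho_s(x)\,dx$. By the Mecke formula, almost surely only finitely many $x\in X$ lack a function $g_x$. Thus $X$ is $s$-sparse.

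For density it suffices to treat one $s'<s$, since the property passes to smaller parameters. Choose $s'<s''<s$ and $\lambda_0<\lambda<\lambda_0(s/s'')^{2d}$. Take $c_0$ from Lemma 4.3 and fix an integer $J$ with

$$(J-1)\,c_0\,(2\sqrt d)^{-d-1}>C_d.\tag{17}$$

For $n\in\mathbb Z^d$ put $b_n:=2(s'')^2|n|$, and consider the disjoint cubes $Q_{n,j}:=n+[2^j,2^{j+1})^d$, $1\le j\le J$. For large $|n|$, the process $b_nX$ has intensity at least $\lambda$ on each cube $b_nQ_{n,j}$. By the Borel–Cantelli lemma, almost surely the conclusion of Lemma 4.3 holds on all these cubes for all but finitely many $n$.

Put $D:=2^{J+3}\sqrt d$. Let $x\in n+[0,1)^d$ with $|n|$ large, so that also $2(s')^2|x|\le b_n$. Suppose that $g$ satisfies (2) with $s'$ in place of $s$, and vanishes on $X\cap B(x,D)$ with at most one exception. Then $\tilde g(z):=g(z/b_n)$ belongs to $\mathcal G(b_nQ_{n,j})$ for every $j\le J$, and it vanishes on $b_nX$ in at least $J-1$ of these cubes.

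The $j$-th cube has side $\ell=2^jb_n$, and its points $y$ satisfy $1\le|y-b_nx|\le2\sqrt d\,\ell$. Each of the $J-1$ cubes therefore contributes at least $c_0(2\sqrt d)^{-d-1}$ to the integral in Lemma 4.4, applied to $\tilde g(b_nx+\cdot)$ with $R=b_nD/2$. This contradicts (17). ■

**Proof of Theorem 3.5:** We work on the event of Proposition 3.4, which does not depend on $\sigma$. If $\sigma<s$, Theorem 3.2 i) with $s'\in(\sigma,s)$ shows that $X$ is a $\sigma$-basis set.

Let $\sigma\ge s$. By Theorem 3.3 the restriction has an infinite-dimensional kernel, so $X$ is not a $\sigma$-basis set. Inequality (4) gives the upper bound in (5) and the first part of iii).

For the lower bound in (5), let $0<\gamma'<\gamma(\sigma,s)$ and choose $s'<s$ with $\gamma'<\gamma(\sigma,s')$. By Theorem 3.2 ii), every extension $f\in H_\sigma(\mathbb R^d)$ of $\mathbf 1_{\{x\}}$ satisfies $1\le C\|f\|e^{-\gamma'|x|^2}$, with $C$ independent of $x$. This proves (5).

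Finally, suppose that $H_\sigma(X)$ contains all functions that are $O(e^{-\gamma'|x|^2})$. The closed graph theorem gives $\|\mathbf 1_{\{x\}}\|_{H_\sigma(X)}\le Ce^{\gamma'|x|^2}$, and (5) then forces $\gamma'\ge\gamma(\sigma,s)$. ■

**Proof of Corollary 3.6:** Density passes to supersets and sparseness to subsets. Neither is affected by changing finitely many points.

In the first case there is an $s>\sigma$ such that, by thinning, $X$ contains all but finitely many points of a Poisson process with intensity $\rho_s$. Proposition 3.4 and Theorem 3.2 give the assertion. In the second case, by superposition, all but finitely many points of $X$ belong to a Poisson process with intensity $\rho_\sigma$. Now Proposition 3.4 and Theorem 3.3 apply. ■
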